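# Sampling Sparse Signals With Strang-Fix Kernels: A Short Proof of the Rank Criteria for Perfect Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Béjar Haro and Vetterli showed that a finite stream of Diracs is determined by its noiseless samples when the kernel has compact support, satisfies generalized Strang-Fix conditions of high enough order, and a matrix built from the spike locations has full column rank. We give a short proof of both of their recovery theorems, for temporal and for complex moments. Given a second stream with the same samples, we annihilate only those of its spikes that lie at wrong locations. One use of the rank condition then identifies locations and amplitudes together. Separately, we show that the rank condition of their second theorem, which concerns a uniform grid of frequencies with limited span, follows from the other hypotheses of that theorem.**

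***Index Terms*—Sampling methods, finite rate of innovation, Strang-Fix conditions, annihilating filter.**

## I. Introduction

A stream of Diracs is not bandlimited, yet it is described by finitely many parameters. The theory of signals with *Finite Rate of Innovation* (FRI) [1] shows that these parameters can be read from uniform samples of a filtered version of the stream. Dragotti, Vetterli and Blu [2] did this with compactly supported kernels that satisfy Strang-Fix conditions [3], and so reproduce either polynomials or exponentials. Their method converts the samples into moments and then applies Prony's method [4].

Béjar Haro and Vetterli [5] considered kernels that reproduce products of polynomials and exponentials. Such a kernel supplies several sequences of moments, each of which may be too short for Prony's method. Theorems 1 and 2 of [5] state that the sequences jointly determine the stream under a rank condition. The proofs there analyze the nullspace of a stack of Toeplitz matrices, and we are not aware of a later proof.

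We prove the same theorems by comparing two streams with equal samples. Testing a sum of Diracs against a polynomial with prescribed roots is Prony's idea, and it is a standard tool in moment problems (see, e.g., [6]). The closest argument we know is that of Diederichs, Kolountzakis and Papageorgiou [7, Theorem 2], for a single sequence of Fourier coefficients. They apply the annihilator of one measure to the other, deduce that the supports agree, and then treat the amplitudes separately. What we change is the choice of roots. Our polynomial vanishes only at the *spurious* locations of the competing stream, and this reduces the recovery argument to one step.

The paper contains:

- A proof of both recovery theorems of [5], under their original hypotheses, that uses no matrix factorization, no Vandermonde or Sylvester rank argument, and no separate step for the amplitudes (Section IV).
- A proof that, on a uniform frequency grid obeying the span restriction of [5, Theorem 2], no rank condition is needed and $2K$ moments determine $K$ Diracs (Section V). The first item does not depend on this one.

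## II. On Annihilating Filters

We recall the earlier argument for comparison only. A sequence $\sum_{i=0}^{K-1}a_iu_i^k$ is annihilated by the filter of length $K+1$ whose roots are the $u_i$. The proof in [5] proceeds as follows:

1. It arranges each sequence of moments into a Toeplitz matrix and factors the stack of these matrices as $\boldsymbol{BA}$.
2. It shows that $\boldsymbol A$, a scaled Vandermonde matrix, has rank $K$.
3. It applies Sylvester's inequality to conclude that the filter is unique up to scale when $\boldsymbol B$ has full column rank.
4. It identifies the locations with the roots of that filter.
5. It obtains the amplitudes from a second linear system.

Below, these five steps are replaced by exhibiting one vector in the nullspace of $\boldsymbol B$.

## III. Sampling Sparse Signals

A *stream of $K$ Diracs* is a signal

$$x(t)=\sum_{i=0}^{K-1}a_i\,\delta(t-t_i),\tag{1}$$

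with distinct locations $t_i\in[0,1)$ and nonzero amplitudes $a_i\in\mathbb C$. We assume $K\ge1$. Let $T>0$ be the sampling period and let $s_i=t_i/T$ be the normalized locations. Filtering with $\varphi^*(-t/T)$ and sampling gives

$$y_n=\sum_{i=0}^{K-1}a_i\,\varphi^*(s_i-n),\qquad n\in\mathbb Z.\tag{2}$$

We say that the samples *completely characterize* $x$ if no other stream of at most $K$ Diracs has the same samples. For a function $f$ we write

$$x[f]=\sum_{i=0}^{K-1}a_if(s_i).$$

The kernel $\varphi$ has compact support, and $\hat\varphi(\omega)=\int\varphi(t)e^{-j\omega t}\,dt$. Some regularity is needed to relate $\hat\varphi$ to the point values in (2), and it is implicit in the use of Poisson summation in [5]. We take $\varphi$ piecewise continuous, with a fixed convention at jumps: always the left limit, always the right limit, or always their mean.

## IV. Sampling With Strang-Fix Kernels

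### A. Strang-Fix Kernels and Moments

*Definition 1:* (Strang-Fix conditions [3], [5], [8]) Let $\mathcal W=\{\omega_0,\dots,\omega_L\}$ be distinct real frequencies with orders $\mathcal P=\{P_0,\dots,P_L\}$. The kernel satisfies the $(\mathcal W,\mathcal P)$ Strang-Fix conditions if, for every $k$,

$$\hat\varphi(\omega_k)\neq0\quad\text{and}\quad\hat\varphi^{(p)}(\omega_k+2\pi\ell)=0\quad\text{for }0\le p\le P_k,\ \ell\in\mathbb Z\setminus\{0\}.\tag{3}$$

We write $(\mathcal W,P)$ when all the orders equal $P$.

The associated space of exponential polynomials is

$$\mathcal E=\operatorname{span}\{s^pe^{-j\omega_ks}:\ 0\le k\le L,\ 0\le p\le P_k\}.$$

We need one classical fact about the kernel (see [2], [3], [5, Sec. IV-C]). Its usual proof, by Poisson summation, is included for completeness.

*Lemma 1:* (Samples determine moments) Under (3), the samples of any stream $x$ determine $x[f]$ for every $f\in\mathcal E$.

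*Proof:* Let $g(t)=\sum_ia_i\varphi^*(s_i-t)$ and $X(\omega)=\sum_ia_ie^{-j\omega s_i}$. Then $g(n)=y_n$ and $\hat g=X\hat\varphi^*$. For $p\le P_k$, the $1$-periodization of $(-jt)^pe^{-j\omega_kt}g(t)$ has Fourier coefficients $\hat g^{(p)}(\omega_k+2\pi\ell)$. By (3) and the product rule, these vanish for $\ell\ne0$. The periodization is therefore constant almost everywhere, and hence everywhere by the convention at jumps. Evaluating it at $t=0$ gives

$$\sum_n(-jn)^pe^{-j\omega_kn}y_n=\hat g^{(p)}(\omega_k).$$

So the samples determine the derivatives of $\hat g$ at $\omega_k$ of orders $0,\dots,P_k$. Since $\hat\varphi(\omega_k)\ne0$, they also determine those of $X=\hat g/\hat\varphi^*$. The latter are $X^{(p)}(\omega_k)=(-j)^p\,x[s^pe^{-j\omega_ks}]$. ■

One may prefer to take pointwise reproduction as the hypothesis, as in [5, eq. (22)]. In that case no regularity is required and the lemma is immediate, since $f^*(s)=\sum_nc_n\varphi(s-n)$ gives $x[f]=\sum_nc_n^*y_n$.

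### B. Perfect Recovery

We begin with the main theorem, in which the frequencies are arbitrary.

*Theorem 1:* (Temporal moments [5, Theorem 1]) Let $x$ be a stream of $K$ Diracs, and let $\varphi$ satisfy the $(\mathcal W,\mathcal P)$ Strang-Fix conditions with $P_k\ge K$ for all $k$. Suppose that the matrix

$$\boldsymbol B=\big[\,s_i^{\,r}e^{-j\omega_ks_i}\,\big],\tag{4}$$

with columns $0\le i<K$ and rows $(k,r)$, where $0\le k\le L$ and $0\le r\le P_k-K$, has full column rank. Then the samples completely characterize $x$.

*Proof:* Let $x'$ be a stream of at most $K$ Diracs with the same samples. Let $a_i'$ be its amplitude at $t_i$, possibly zero, and let $Z$ be the set of its other normalized locations. Put

$$q(s)=\prod_{z\in Z}(s-z),$$

with $q=1$ if $Z$ is empty. Since $\deg q\le K$, the function $f(s)=q(s)\,s^re^{-j\omega_ks}$ belongs to $\mathcal E$ for every row $(k,r)$ of $\boldsymbol B$. It vanishes on $Z$, so Lemma 1 gives

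$$0=x[f]-x'[f]=\sum_{i=0}^{K-1}s_i^{\,r}e^{-j\omega_ks_i}\,(a_i-a_i')\,q(s_i).\tag{5}$$

Thus the vector with entries $(a_i-a_i')q(s_i)$ lies in the nullspace of $\boldsymbol B$, and so it is zero. As $q(s_i)\neq0$, we get $a_i'=a_i$ for all $i$. These $K$ nonzero amplitudes account for all the Diracs of $x'$, so $x'=x$. ■

The statement in [5] also assumes $\sum_kP_k+L(1-K)\ge2K-1$. This says that $\boldsymbol B$ has at least $K$ rows, so it is already contained in the rank condition.

When the frequencies are equally spaced, the same proof works with a polynomial in a complex exponential.

*Theorem 2:* (Complex moments [5, Theorem 2]) Let $x$ be a stream of $K$ Diracs. Let $\varphi$ satisfy the $(\mathcal W,P)$ Strang-Fix conditions with $\mathcal W=\{\alpha+2\pi k/M\}_{k=0}^L$, where $\alpha\in\mathbb R$, $M>0$, $L\ge K$ and $L/(MT)<1$. Write $u(s)=e^{-j2\pi s/M}$. Suppose that the matrix

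$$\hat{\boldsymbol B}=\big[\,s_i^{\,p}\,u(s_i)^k\,\big],\tag{6}$$

with columns $0\le i<K$ and rows $(p,k)$, where $0\le p\le P$ and $0\le k\le L-K$, has full column rank. Then the samples completely characterize $x$.

*Proof:* Define $x'$, $a_i'$ and $Z$ as before, and put

$$q(s)=e^{-j\alpha s}\prod_{z\in Z}\big(u(s)-u(z)\big).$$

For every row $(p,k)$, the function $q(s)s^pu(s)^k$ belongs to $\mathcal E$ and vanishes on $Z$. As in (5), the vector with entries $(a_i-a_i')q(s_i)$ lies in the nullspace of $\hat{\boldsymbol B}$, and so it is zero. For $z\in Z$ we have $0<|s_i-z|<1/T<M$, hence $q(s_i)\ne0$. Again $a_i'=a_i$ for all $i$, and $x'=x$. ■

Here too, the further assumption $(P+1)(L-K+1)\ge K$ in [5] only counts the rows of the matrix.

### C. From Uniqueness to Reconstruction

The constructive content of [5] is retained. In the setting of Theorem 1, let $q$ be an unknown nonzero polynomial of degree at most $K$, and impose

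$$x\big[q(s)\,s^re^{-j\omega_ks}\big]=0\quad\text{for every row }(k,r)\text{ of }\boldsymbol B.\tag{7}$$

These equations are linear in $q$, and their coefficients are known by Lemma 1. They are the annihilation equations of [5, Algorithm 1]. They say that $\boldsymbol B$ sends the vector $(a_iq(s_i))_i$ to zero, so they hold exactly when the roots of $q$ are the $s_i$. The amplitudes then solve a linear system with matrix $\boldsymbol B$. The same applies to Theorem 2, with $\hat{\boldsymbol B}$ and a polynomial in $u(s)$.

## V. On the Rank Conditions

Nothing in this section is needed for the proofs above. We show that the rank condition can be removed from Theorem 2, but not from Theorem 1.

The first claim rests on a known bound for the zeros of exponential polynomials. After a modulation, it is a special case of a theorem of Aldaz, Kounchev and Render [9, Theorem 9], and we follow their argument by Rolle's theorem. Batenkov, Sarig and Yomdin [10, Theorem 2.1] used a related bound to prove uniqueness from nonuniform Fourier samples. Our contribution here is to observe that the hypothesis $L/(MT)<1$ of [5] supplies the interval length that such a bound requires.

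*Lemma 2:* (Zero count) Let $\omega_k=\alpha+2\pi k/M$ for $0\le k\le L$, where $M>0$ and $L/(MT)\le1$. Let $N=(P+1)(L+1)$. For any $N$ distinct points $s_i\in[0,1/T)$, the $N\times N$ matrix $[s_i^{\,p}e^{-j\omega_ks_i}]$, with rows $(p,k)$ for $0\le p\le P$ and $0\le k\le L$, is invertible.

*Proof:* Let $f$ be a linear combination of the functions $s^pe^{-j\omega_ks}$ that vanishes at the $N$ points. Choose a closed interval $J$ containing the points, of positive length less than $1/T$. The functions are linearly independent on $J$, so it suffices to prove that $f=0$ on $J$.

Multiplying $f$ by $e^{j(\alpha+\pi L/M)s}$ replaces the frequencies by $\nu_k=\pi(2k-L)/M$. These are symmetric about zero and satisfy $|\nu_k|\le\pi T$. Now $f$ is annihilated by $\prod_k(d/ds+j\nu_k)^{P+1}$. This operator has order $N$, and it is a product of real factors $d/ds$ and $d^2/ds^2+\nu^2$ with $0<\nu\le\pi T$. By treating real and imaginary parts separately, we may assume that $f$ is real.

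If $c$ is the midpoint of $J$, then $w(s)=\cos\big(\nu(s-c)\big)$ is positive on $J$. For every smooth $h$,

$$h''+\nu^2h=w^{-1}\big(w^2(h/w)'\big)'.$$

Hence there are smooth positive functions $\rho_0,\dots,\rho_{N-1}$ on $J$ such that the sequence $f_0=f$, $f_{m+1}=(\rho_mf_m)'$ ends with $f_N=0$. By Rolle's theorem, $f_m$ has at least $N-m$ zeros in $J$. If $m<N$ and $f_{m+1}=0$, then $\rho_mf_m$ is a constant with a zero, so $f_m=0$. Descending from $f_N=0$ gives $f=0$ on $J$. ■

*Theorem 3:* (Uniform grids) Let $\varphi$ satisfy the $(\mathcal W,P)$ Strang-Fix conditions with $\mathcal W=\{\alpha+2\pi k/M\}_{k=0}^L$, where $\alpha\in\mathbb R$, $M>0$ and $L/(MT)\le1$.

1. If $(P+1)(L+1)\ge2K$, then every stream of $K$ Diracs is completely characterized by its samples.
2. If $L\ge K$ and $(P+1)(L-K+1)\ge K$, then $\hat{\boldsymbol B}$ has full column rank for every stream of $K$ Diracs.

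*Proof:* Any set of at most $N$ points of $[0,1/T)$ can be completed to $N$ points. By Lemma 2, the corresponding columns are therefore linearly independent. If $x$ and $x'$ have the same samples, Lemma 1 says that the amplitudes of $x-x'$ form a linear relation among at most $2K\le N$ such columns. Hence $x=x'$, which proves the first part. For the second part, apply the same independence statement with $\alpha=0$ and with $L-K$ in place of $L$. ■

The hypotheses of Theorem 2 imply $(P+1)(L+1)\ge K+(P+1)K\ge2K$. The first part of Theorem 3 thus gives a second proof of Theorem 2.

*Example - The rank condition in Theorem 1:* Take $T=1$ and $K=2$. Let $\varphi$ be the E-Spline [11] obtained by convolving three copies of $\mathbf 1_{[0,1)}(t)$ with three copies of $e^{j7\pi t}\mathbf 1_{[0,1)}(t)$. Then $\hat\varphi(\omega)=b(\omega)^3\,b(\omega-7\pi)^3$, where $b(\omega)=(1-e^{-j\omega})/(j\omega)$. So $\varphi$ satisfies the $(\{0,7\pi\},2)$ Strang-Fix conditions, and $\boldsymbol B$ has $K$ rows.

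On $[0,1)$, each integer shift of $\varphi$ has the form $p_1(s)+p_2(s)e^{j7\pi s}$, with $p_1$ and $p_2$ of degree at most two. It therefore agrees with $p_1+p_2$ at the points $0,\frac27,\frac47,\frac67$. Since the third difference of a quadratic vanishes, the streams

$$\delta(t)+3\delta\big(t-\tfrac47\big)\qquad\text{and}\qquad3\delta\big(t-\tfrac27\big)+\delta\big(t-\tfrac67\big)$$

have the same samples. The only hypothesis of Theorem 1 that fails is the rank condition, as every entry of $\boldsymbol B$ equals $1$.

## VI. Conclusion

We have given a short proof of the two noiseless recovery theorems of [5] for finite streams of Diracs and compactly supported Strang-Fix kernels. Once the spurious spikes of a competing stream are annihilated, its weighted amplitude errors form a null vector of the matrix that is assumed to have full column rank. For uniform frequency grids with $L/(MT)\le1$, a classical zero count shows further that $2K$ moments suffice without any rank assumption.
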